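# Crying Wolf to a Crawler: The Cost of Strategic Change Signals and a Strategyproof Crawl Value

Claude

*Autonomous unpublished manuscript*

## Abstract

A refresh crawler divides a limited bandwidth among web pages to keep its copies fresh. Busa-Fekete et al. (2025) found the optimal policy when pages come with change-indicating signals of given precision and recall. These signals are sent by hosts, who would like their own pages to be fresh. We ask whether the optimal policy rewards a host for making its signals worse, even when the crawler knows exactly how bad they are. It does: (i) at a fixed price of bandwidth, a host with recall at least $1/2$ gains from false signals at least until its precision falls to an explicit level; and (ii) if recalls are at most $1-\varepsilon$, the worst equilibrium uses $1/\sqrt{2\varepsilon}+O(1)$ times the bandwidth that honest signals need for the same freshness. We then give a new crawl value under which no group of hosts can make any page fresher by degrading signals. With $4/3$ times the bandwidth, it matches the optimal policy with honest signals on every instance. The factor $4/3$ is best possible among rules that judge signals only by the freshness they deliver.

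## 1 Introduction

A search engine serves cached copies of web pages and cannot afford to check all of them all the time. When pages change according to Poisson processes, the best division of a crawl budget is known from the work of Cho and Garcia-Molina [4] and Azar et al. [1].

Hosts can help by announcing changes through sitemaps or pings. Kolobov et al. [11] showed how to use such *change-indicating signals* when they are perfect. Busa-Fekete et al. [2] found that real signals are far from perfect: on a set of pages previously treated as having perfect sitemaps, they measured precision below 0.2. They derived the optimal policy for noisy signals, together with a crawl value that implements it in a decentralized way.

In these works the quality of a signal is given. However, a host can always lower that quality by dropping pings or inventing new ones. One might expect this to be pointless, since the crawler measures precision and recall and discounts the signal accordingly. We ask whether that expectation is correct, what its failure costs, and whether the crawl value can be repaired.

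We know of no earlier treatment of this question. The idea that a sender can profit by diluting a signal until the receiver is barely willing to act on it comes from Bayesian persuasion [10]. Ely [5] studied a dynamic version with Poisson arrivals, and Gundogan and Bastopcu [7] studied persuasion through the timing of updates. These models have one sender, whereas our hosts compete for the receiver's budget. Zhang et al. [14] obtain truthful fresh-data acquisition through payments, which we do not use.

Our repair borrows the principle that equalizing rules let everyone benefit from an improvement in technology [3, 9]. Rules that balance shares against losses appear in rationing [12], and balanced multipliers appear in restless bandits [6]. Measuring inefficiency by extra capacity follows Roughgarden and Tardos [13], and the quadratic inequality behind our $4/3$ is familiar from [8, 13].

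We make the following contributions:

1. We prove that false signals strictly improve the sender's freshness over an explicit range of precision and recall (Theorem 1).
2. We determine the price of anarchy of the optimal policy, measured in bandwidth, up to an additive constant. It is unbounded as recall approaches one (Theorem 2).
3. We give a policy that no coalition can manipulate and that loses at most a factor $4/3$ in bandwidth (Theorem 3).
4. We show that $4/3$ is optimal for outcome-based rules, and that no truthful rule has a bounded staleness ratio without extra bandwidth (Theorem 4).

Section 2 gives an example and Section 3 the model. Section 4 analyzes the optimal policy, Section 5 presents the new one, and Section 6 concludes. All proofs are in Appendix A.

## 2 Profitable False Signals

Consider a page with unit importance and unit change rate. Its host detects 90% of the changes and has no false alarms. Suppose that the marginal value of bandwidth is $0.02$, so the page is fetched when its crawl value reaches $0.02$. The formulas of Section 3 give the following numbers.

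| Signal sent | Recall | Precision | Crawl rate | Time stale |
|---|---|---|---|---|
| None | 0 | n/a | 4.66 | 10.0% |
| Honest | 0.9 | 1 | 1.89 | 3.1% |
| Honest plus random pings | 0.9 | 0.2 | 4.52 | 2.1% |

In the last row the crawler knows that four pings in five are false. Each ping is still worth a visit, and the extra visits catch changes that the host missed. The host cuts its staleness by a third, while the crawler loses almost all the bandwidth that the honest signal had saved.

## 3 Setup

**Crawling model.** We use the model of [2]. There are $m$ independent pages, and we omit the page index when discussing only one. A page has importance $\mu>0$ and changes at Poisson rate $\Delta>0$. Each change is signalled with probability $\lambda\in[0,1)$, the *recall*, and false signals arrive at Poisson rate $\nu\ge0$. Put
$$\gamma=\lambda\Delta+\nu,\qquad \alpha=(1-\lambda)\Delta,\qquad p=\lambda\Delta/\gamma .$$
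Here $p$ is the *precision*, with $p=0$ if $\lambda=0$. If $n(t)$ signals have arrived in the time $t$ since the last crawl, the copy is fresh with probability
$$F(t)=e^{-\alpha t}(1-p)^{n(t)} .$$

**Policies and objective.** The *crawl rate* $\xi$ of a page is its expected number of crawls per unit time. Its *staleness* $s$ is the expected fraction of time its copy is out of date. Both are long-run upper limits. We work in the continuous class of [2], where the constraint is $\sum_i\xi_i\le R$. The crawler minimizes the *total staleness* $\sum_i\mu_is_i$.

The threshold policy with parameter $g\in(0,1)$ crawls at $\tau=\inf\{t:F(t)\le g\}$. In the notation of [2], its threshold on the effective elapsed time is $\iota=\log(1/g)/\alpha$. Define
$$\psi(g)=\mathbb E\tau,\qquad w(g)=\mathbb E\int_0^\tau F\,dt,\qquad v(g)=w(g)-g\psi(g)=\mathbb E\int_0^\infty(F-g)^+dt .$$
The crawl value of [2] is $V=\mu v$. The last expression also defines $v$ at $0$ and $1$. The *trade-off curve* of the page is
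$$S(\xi)=\max_{0\le g\le1}\{1-g-\xi v(g)\}.\tag{1}$$

**Lemma 1.**

(a) *A page crawled at rate $\xi$ has staleness at least $S(\xi)$. This remains true if its signals are replaced by anything computed causally from the signals of all pages, past crawls and private randomness. For $\xi>0$ the bound is attained by the threshold policy with $\psi(g)=1/\xi$. The exception is $p=1$ and $\xi\le\gamma$, where it is attained by crawling at each signal with probability $\xi/\gamma$.*

(b) *$S$ is positive, strictly decreasing, convex and continuously differentiable, with $S(0)=1$ and $S'(0)=-1/\Delta$.*

(c) *The function $\xi S(\xi)/(1-S(\xi))$ is nonincreasing on $(0,\infty)$.*

Parts (a) and (b) essentially restate the analysis of [2]. Part (c) is the additional structure that we need.

**The optimal policy.** The optimal policy minimizes $\sum_i\mu_iS_i(\xi_i)$ subject to $\sum_i\xi_i=R$, with any fixed tie-breaking. Equivalently, there is a multiplier $\Lambda>0$ such that
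$$-\mu_iS_i'(\xi_i)\le\Lambda,\quad\text{with equality if }\xi_i>0 .\tag{2}$$
We call $\ell=\Lambda\Delta/\mu$ the *price* faced by a page.

**Hosts.** Each page has a host that wants to minimize that page's staleness. Its *honest signal*, with parameters $(\lambda,p)$, is all it knows about the changes. By dropping signals at random and adding Poisson signals, it can send any *degraded* signal with $\hat\lambda\le\lambda$ and $\hat p\le p$. The crawler knows the true parameters of the signals it receives and responds to them.

An *equilibrium* is a pure Nash equilibrium of this game. We write $\mathrm{OPT}(R)$ for the minimum total staleness with honest signals. It is continuous and strictly decreasing in $R$.

## 4 The optimal policy with strategic hosts

We begin with a host too small to affect $\Lambda$, facing a price $\ell<1$. Without signals, its page would be crawled every $t_0/\Delta$ time units, where $1-(1+t_0)e^{-t_0}=\ell$. Each such crawl would find a change with probability
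$$\theta_0=1-e^{-t_0}\le\sqrt{2\ell}.$$

**Theorem 1.** *Fix a price $\ell<1$ and a recall $\lambda\in(0,1)$. On the range*
$$\theta_0\le p\le\min\Big\{1,\frac{\lambda}{1-\lambda}\Big\},$$
*lowering the precision strictly decreases the staleness of the page and strictly increases its crawl rate. In particular, at a fixed price, no signal with recall at least $1/2$ and precision above $\theta_0$ is optimal for the host.*

The more important a page is, the lower its price, and the further this incentive pushes its precision.

We next consider the full game, in which hosts account for their effect on $\Lambda$. For an equilibrium with bandwidth $R$, let $R^\star$ be the bandwidth at which $\mathrm{OPT}(R^\star)$ equals the equilibrium's total staleness. Let $\mathrm{PoA}(\varepsilon)$ be the supremum of $R/R^\star$ over all equilibria of all instances whose honest recalls are at most $1-\varepsilon$.

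**Theorem 2.** *There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1)$,*
$$\frac1{\sqrt{2\varepsilon}}-C\le\mathrm{PoA}(\varepsilon)\le\frac1{\sqrt{2\varepsilon}}+6 .$$

The lower bound uses only two pages, both with honest precision one. The loss is therefore caused entirely by the hosts' own choices.

## 5 A strategyproof policy

The optimal policy equalizes the *slopes* of the trade-off curves. Degrading a signal raises the curve, but it can also make the curve steeper, and this is what the host exploits. We let the crawl rate depend on the *height* of the curve instead. Define
$$Y(s)=\min\Big\{\frac{4s}{1+4s},\frac12\Big\}.$$
For $\Lambda>0$ and a tie-breaking parameter $\chi\in[0,1]$, define the weights
$$a_i=\frac{\mu_i}{\Lambda}\Big(\mathbb I\{\mu_i/\Delta_i>\Lambda\}+\chi\,\mathbb I\{\mu_i/\Delta_i=\Lambda\}\Big).$$
An outcome $(\xi_i,s_i)_{i\le m}$ is *balanced* if, for some such weights,
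$$\xi_i=a_iY(s_i)\ \text{ for all }i,\qquad \sum_i\xi_i=R.\tag{3}$$
The policy **Balanced** solves (3) with $s_i=S_i(\xi_i)$, using the curves of the signals it receives. It then crawls each page as in Lemma 1(a).

**Theorem 3.** *The outcome of Balanced exists and is unique. Let $(\xi_i,s_i)_i$ be its outcome with honest signals.*

(a) *Suppose any hosts manipulate their signals in any causal way, Poisson or not, and the resulting outcome $(\hat\xi_i,\hat s_i)_i$ is balanced. Then $\hat s_i\ge s_i$ for every page. In particular, under Balanced, no degradation by any coalition makes any page fresher.*

(b) *On every instance, $\sum_i\mu_is_i\le\mathrm{OPT}(3R/4)$.*

Part (a) can be applied with the other hosts' degraded signals regarded as their honest ones. Honesty is therefore a dominant strategy. Part (a) also gives a fairness guarantee: when one host improves its signal, no page becomes staler.

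### 5.1 Limits of other rules

Consider a rule that chooses crawl rates and crawls each page optimally at its rate. Call it *outcome-based* if the rates stay the same whenever the signals are replaced by others that give every page the same staleness at those rates. Balanced is outcome-based because its outcome is unique.

Call an arbitrary rule, possibly randomized or wasteful, *truthful* if no host can lower its own expected staleness by degrading its own signal.

**Theorem 4.**

(a) *For every outcome-based rule and every $c>3/4$, there is an instance on which the rule's total staleness exceeds $\mathrm{OPT}(cR)$.*

(b) *For every truthful rule and all small $\varepsilon$, there is an instance with all recalls equal to $1-\varepsilon$ on which the rule's expected total staleness is $\Omega(\varepsilon^{-1/3})\cdot\mathrm{OPT}(R)$.*

By (b), the reduced bandwidth in Theorem 3(b) cannot be replaced by a constant factor in staleness, for any truthful rule.

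### 5.2 Scalability

For pages with $p<1$, Balanced is obtained from the policy of [2] by replacing the crawl value $\mu(w-g\psi)$ with
$$V_{\rm Bal}=\mu\min\Big\{\psi\,Y\Big(1-\frac w\psi\Big),\frac1\Delta\Big\}.$$
A page with $\mu/\Delta>\Lambda$ is crawled when $V_{\rm Bal}$ reaches $\Lambda$. The new value is nondecreasing in the effective elapsed time. It uses only $\psi$ and $w$, for which [2] gives closed forms, so it costs the same to evaluate.

Condition (3) can also be checked without a model of the signals, since $1-s$ equals the rate of crawls that find a change, divided by $\Delta$.

## 6 Conclusions and future work

Knowing the precision and recall of a signal does not protect the optimal crawler from the signal's sender. False signals pay, and the bandwidth they waste can grow without bound as detectors improve. A different crawl value removes the incentive at a cost of at most $4/3$ in bandwidth.

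Our results concern continuous policies. We have not analyzed the discrete scheduler of [2] with $V_{\rm Bal}$, or a controller that enforces (3) against non-Poisson signals. The best bandwidth factor for truthful rules that are not outcome-based also remains open.

## A Proofs

When considering a single page we rescale time so that $\Delta=1$. Then $\alpha=1-\lambda$ and $\gamma p=\lambda$, and the quantity $\Lambda\xi/\mu$ becomes $\ell\xi$. A *cycle* is the interval between two consecutive crawls.

### A.1 The trade-off curve

**Proof of Lemma 1.** Fix $g\in[0,1]$ and use $F\le g+(F-g)^+$. Every crawl is a stopping time, after which the original signal process starts afresh. So each cycle contributes at most $v(g)$ to the expected integral of $(F-g)^+$. If $N_T$ is the number of crawls in $[0,T]$, the expected fresh time is at most $gT+(1+\mathbb EN_T)v(g)$. Letting $T\to\infty$ gives $s\ge S(\xi)$. A causal manipulation followed by a crawling policy is itself a policy for the original signals, so the same bound applies.

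We have $\psi(u)=\mathbb E\int_0^\infty\mathbb I\{F>u\}\,dt$ and $v(g)=\int_g^1\psi(u)\,du$. Since $\mathbb EF(t)=e^{-t}$, we have $v(0)=1$. The path $F$ decreases strictly while it is positive, so $\psi$ is continuous. It is strictly decreasing because signal-free intervals have positive probability. Also $\psi(1-)=0$, and $\psi(0+)$ equals $1/\gamma$ if $p=1$ and $\infty$ otherwise.

Thus (1) has a unique maximizer $g(\xi)<1$, which is continuous in $\xi$. It solves $\xi\psi(g)=1$ if that equation has a solution in $(0,1)$, and equals $0$ otherwise. In the first case $S=1-w/\psi$, and in the second $S=1-\xi$. By the renewal-reward theorem, the stated policies attain these values. The envelope theorem gives $S'(\xi)=-v(g(\xi))<0$. Convexity is clear from (1), and $S>0$ because $v(g)=o(1-g)$ as $g\to1$. This proves (a) and (b).

For (c), we first show that
$$(1-S(\xi))^2\ge g(\xi).\tag{4}$$
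We may assume $g=g(\xi)=e^{-x}>0$. The strong Markov property gives $\psi(g)\le\psi(e^{-y})+\psi(e^{-(x-y)})$ for $0<y<x$. Integrating over $y$,
$$\mathbb E\int_0^\tau(-\log F)\,dt=\int_0^x\big(\psi(g)-\psi(e^{-y})\big)\,dy\le\frac x2\psi(g).$$
Jensen's inequality now gives $1-S=w/\psi\ge e^{-x/2}$, which is (4). Consequently
$$-\xi S'=1-S-g\ge S(1-S).$$
So the logarithmic derivative $1/\xi+S'/(S(1-S))$ of the function in (c) is nonpositive. ∎

By Lemma 1(a), degrading a signal can only raise its curve. In particular, $S$ lies below the curve without signals:
$$S(\xi)\le1-\xi(1-e^{-1/\xi}).\tag{5}$$
By dominated convergence, $v$ and $S$ are jointly continuous in their arguments and the signal parameters.

**Lemma 2.** *For $\gamma,x>0$,*
$$S(\gamma)\le\frac\alpha\gamma,\qquad S(\gamma+x)\le\frac{\alpha}{2x},\qquad S(x)\ge p\Big(1-\frac x\gamma\Big),\qquad S(x)\ge\frac\alpha{2x}-\frac{\alpha^2}{6x^2}.$$

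**Proof.** If we crawl at every signal, then $1-F$ is at most $\alpha$ times the time since the last crawl. This gives the first bound. Crawling in addition on a grid of spacing $1/x$ gives the second. For the third, take $g=1-p$ in (1) and use $v(1-p)\le p/\gamma$. For the fourth, $F\le e^{-\alpha t}$ shows that $S$ lies above the curve of a signal-free page with change rate $\alpha$, namely $1-(x/\alpha)(1-e^{-\alpha/x})$. Now expand the exponential. ∎

For a price $\ell<1$, let $g$ solve $v(g)=\ell$ and put $\theta=1-g$. By the proof of Lemma 1, $S(x)+\ell x$ has the unique minimizer $\xi=1/\psi(g)>0$. We call it the *demand* of the signal. With $s=S(\xi)$,
$$\theta=s+\ell\xi=\min_x\{S(x)+\ell x\}.\tag{6}$$
Hence degrading a signal can only raise $\theta$, and always $\theta\le\theta_0$. Without signals, $\psi(1-z)=-\log(1-z)\ge z$, so $\ell\ge\theta_0^2/2$, as claimed in Section 4. For $\ell\ge1$, Lemma 1(b) shows that the minimum in (6) equals $1$.

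**Lemma 3.** *At a price $\ell<1$:*

(a) $\xi\le1/\sqrt\ell$;

(b) $\theta^2\ge2\alpha\ell g$;

(c) $(1-z)\psi(1-z)\le z+p$ *for all* $z\in(0,1)$;

(d) *if $p\ge\theta$, then every signal triggers a crawl and $\xi\ge\gamma$.*

**Proof.** For any threshold, the strong Markov property gives $1=\mathbb E\int_0^\infty F\,dt=w+\mathbb EF(\tau)$.

Since $F(\tau)\le g$, we get $\theta\le w\le\psi$. Thus $\ell=v(g)\le\theta\psi\le\psi^2$, which proves (a).

For (b), integrate $\psi(u)\le\log(1/u)/\alpha\le(1-u)/(\alpha g)$ over $[g,1]$.

At threshold $1-z$ we have $F(\tau)\ge(1-z)(1-p)$. Hence $(1-z)\psi\le w\le z+p$, which proves (c).

For (d), after a signal $F\le1-p\le g$, so $\psi\le1/\gamma$. ∎

### A.2 Proof of Theorem 1

On the stated range, $k:=\gamma/\alpha\ge1$ and $p\ge\theta_0\ge\theta$. A cycle therefore ends at the first signal or at time $\iota=-\log(1-\theta)/\alpha$, whichever comes first. The same is true for all smaller values of $\theta$.

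Regard the following as functions of $(\theta,\gamma)$, with primes denoting derivatives in $\theta$:
$$\psi=\int_0^\iota e^{-\gamma t}dt=\frac{1-(1-\theta)^k}{\gamma},\qquad v=\int_0^\theta\psi,$$
$$B=-\partial_\gamma\psi=\int_0^\iota te^{-\gamma t}dt,\qquad A=-\partial_\gamma v=\int_0^\theta B.$$
Along the curve $v=\ell$ we have $d\theta/d\gamma=A/\psi>0$. Differentiating $s=\theta-\ell/\psi$ gives
$$\frac{ds}{d\gamma}=\frac{AD-Bv\psi}{\psi^3},\qquad\text{where } D=(v\psi)'=\psi^2+v\psi'.$$
Since $A=\int_0^\theta B$ and $v\psi=\int_0^\theta D$, the numerator is negative provided that $B/D$ is strictly increasing in $\theta$.

Write $B/D=(B/\psi^2)/(1+v\psi'/\psi^2)$. We have $\iota=-\log(1-\gamma\psi)/\gamma$ and $\psi'=(1-\gamma\psi)^{1-1/k}/\alpha$. Using $\psi$ as the integration variable in $B$ and $v$ gives
$$\frac B{\psi^2}=\sum_{j\ge1}\frac{(\gamma\psi)^{j-1}}{j(j+1)},\qquad \frac{v\psi'}{\psi^2}=\int_0^1b\Big(\frac{1-\gamma\psi}{1-b\gamma\psi}\Big)^{1-1/k}db .$$
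The first expression is strictly increasing in $\psi$. The second is nonincreasing because $k\ge1$. As $\psi$ increases with $\theta$, we conclude that $ds/d\gamma<0$.

Finally, $\ell\xi=\theta-s$ is strictly increasing in $\gamma$. Raising $\gamma$ at fixed recall is the same as lowering $p$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $K=6+1/\sqrt{2\varepsilon}$ and fix an equilibrium with multiplier $\Lambda$. Hats denote equilibrium quantities. Plain letters refer to the honest signal at the same price. We prove that every page satisfies
$$\hat s+\ell\hat\xi/K\le\min_x\{S(x)+\ell x\}.\tag{7}$$
Multiply (7) by $\mu$, sum over the pages, and evaluate the right side at an optimal allocation of bandwidth $R/K$. The terms $\Lambda R/K$ cancel, leaving $\sum_i\mu_i\hat s_i\le\mathrm{OPT}(R/K)$. This gives $R^\star\ge R/K$.

If $\ell\ge1$, then $\hat s+\ell\hat\xi=1$ and (7) holds. So assume $\ell<1$, in which case the right side of (7) is $\theta$.

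*Step 1: deviations.* If the host can send a signal with curve $\tilde S$ and demand $\tilde\xi$ at price $\ell$, then
$$\hat s\le\tilde S(\min\{\hat\xi,\tilde\xi\}).\tag{8}$$
To see this, suppose the deviation gives the page a rate $x<\hat\xi$. Some other page then gains bandwidth. By (2) and convexity, the new multiplier is at most $\Lambda$. Thus $-\tilde S'(x)\le\ell$, which means $x\ge\tilde\xi$. In all cases the new rate is at least $\min\{\hat\xi,\tilde\xi\}$, and the equilibrium condition gives (8).

Apply (8) to the honest signal. If $\hat\xi<\xi$, then the nonnegative function $\hat S-S$ vanishes at $\hat\xi>0$. So $S'(\hat\xi)=\hat S'(\hat\xi)=-\ell$ and $\hat\xi=\xi$, a contradiction. Hence $\hat\xi\ge\xi$ and $\hat s\le s$. By (6), this proves (7) when $\hat\xi\le K\xi$. From now on assume $\hat\xi>K\xi$.

*Step 2: $g>1/e$.* Otherwise let $b=1/\log(1/g)\le1$, so that $g^b=1/e$. Put
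$$J=\mathbb E\int_0^\infty F^b\,dt=\Big[b+\lambda\Big(\frac{1-(1-p)^b}{p}-b\Big)\Big]^{-1},$$
with $J=1/b$ if $\lambda=0$. The fraction is at least $b$ and nondecreasing in $p$, so $\hat J\ge J$.

Markov's inequality gives $\psi(g)\le eJ$. The strong Markov property gives $\hat J\le\hat\psi(g)+\hat J/e$. Since $\hat g\le g$,
$$1/\hat\xi\ge\hat\psi(g)\ge(1-1/e)J\ge\frac{1-1/e}{e\,\xi}.$$
Thus $\hat\xi<5\xi$, a contradiction.

*Step 3: the honest signal is infrequent and has high recall.* By (4), (6) and Step 2,
$$\ell\xi=(1-s)-g\ge\sqrt g-g=\frac{\theta\sqrt g}{1+\sqrt g}\ge\frac\theta3.$$
Together with Lemma 3(a), this gives
$$\theta\le3\ell\hat\xi/K\le3\sqrt\ell/K,\qquad g\ge1-3/K\ge1/2.\tag{9}$$
Lemma 3(b) now gives $\alpha\le9/K^2\le1/4$. Moreover, $1/\xi>K/\hat\xi\ge K\sqrt\ell\ge12\theta$, so Lemma 3(c) gives $p\ge g/\xi-\theta\ge\theta$. By Lemma 3(d), $\gamma\le\xi<\hat\xi/2$.

*Step 4: a deviation with small staleness.* The host can keep its honest recall and add false signals up to the total rate $\tilde\gamma=\hat\xi/2$. We have $\ell\tilde\gamma^2\le1/4$ and $\lambda\ge3/4$. By (6) and Lemma 2,
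$$\tilde\theta\le\frac\alpha{\tilde\gamma}+\ell\tilde\gamma\le\frac1{2\tilde\gamma}\le\frac\lambda{\tilde\gamma}=\tilde p .$$
Hence $\tilde\xi\ge\tilde\gamma$. By (8), Lemma 2, Lemma 3(b) and (9),
$$\hat s\le\tilde S(\tilde\gamma)\le\frac{2\alpha}{\hat\xi}\le\frac{\theta^2}{g\ell\hat\xi}\le\frac{3\theta}{gK}.$$
Since $\alpha\ge\varepsilon$, Lemma 3 also gives $\ell\hat\xi\le\sqrt\ell\le\theta/(g\sqrt{2\varepsilon})$. Therefore
$$\hat s+\frac{\ell\hat\xi}K\le\frac{\theta(K-3)}{gK}\le\theta,$$
where the last step uses (9). This proves (7).

**Lower bound.** It suffices to treat small $\varepsilon$. Let $R=1/\varepsilon$ and take two pages with honest precision one:
$$(\mu_1,\Delta_1,\lambda_1)=(1,1,1-\varepsilon),\qquad(\mu_2,\Delta_2,\lambda_2)=(2\varepsilon,2/\varepsilon,1/2).$$
Here $\gamma_2=R$, so $\mu_2S_2(x)=\mu_2-\varepsilon^2x$ on $[0,R]$. At price $\ell=\varepsilon^2$, every signal of host 1 has demand at most $R$, by Lemma 3(a). Thus, while host 2 is honest, page 1 receives exactly its demand at this price.

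Host 2 has no profitable deviation. After a deviation, either it receives no bandwidth or the multiplier is at most $\mu_2/\Delta_2=\varepsilon^2$. In the latter case page 1 receives at least as much as before, so page 2 has no more bandwidth and no better curve. It remains to find a best response of host 1 and estimate its demand.

If host 1 keeps its recall and raises its signal rate to $\gamma=\sqrt{1-2\varepsilon}/\varepsilon$, then $\theta\le\varepsilon/\gamma+\varepsilon^2\gamma=p$. By Lemmas 2 and 3(d), its staleness is at most
$$\bar s=\varepsilon^2/\sqrt{1-2\varepsilon}\le2\varepsilon^2.$$

Now take any available signal with $s\le\bar s$. It has $\alpha\ge\varepsilon$, $1/\xi\ge\varepsilon$ and $\theta\le\sqrt2\,\varepsilon$. By Markov's inequality, $F>1-2s$ at least half of the time, so $\psi(1-2s)\ge1/(2\xi)$. Lemma 3(c) then gives $p\ge\varepsilon/3$.

We may therefore minimize over the compact set $\lambda\in[0,1-\varepsilon]$, $p\in[\varepsilon/3,1]$, with $\gamma=\lambda/p$. The demand is the unique minimizer of a jointly continuous function on $[0,R]$, so it and $s$ are continuous on this set. Hence a best response exists. Fix one.

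After the first signal in a cycle, $1-F\ge p$. These periods take up at most a fraction $s/p\le6\varepsilon$ of the time. The rest of a cycle has mean length at most $1/\gamma$, so
$$\xi\ge(1-6\varepsilon)\gamma.\tag{10}$$
Before the first signal, the elapsed time $t$ has density proportional to $e^{-\gamma t}$ on $[0,\iota]$. With $y=\gamma\iota$, the mean of $t/\iota$ is $1/y-1/(e^y-1)$. This is at least $1/(y+2)$, because $e^y-1\ge y+y^2/2$. By concavity, $1-e^{-\alpha t}\ge\theta t/\iota$. Therefore
$$s\ge\frac{(1-6\varepsilon)\theta}{\gamma\iota+2}.$$
Substituting $s\le\bar s$ and $\iota\le\theta/(g\varepsilon)$, and using (10), we obtain
$$\varepsilon\xi\ge1-O(\varepsilon)-2\varepsilon^2/\theta.\tag{11}$$
Lemma 3(b) gives $\theta\ge\varepsilon^{3/2}$, so (11) gives $\varepsilon\xi\ge1/2$. Then $\theta\ge\ell\xi\ge\varepsilon/2$, and a second use of (11) gives $R-\xi=O(1)$.

The total staleness in this equilibrium is at least $\mu_2-\varepsilon^2(R-\xi)$. With honest signals, let $x=1/\sqrt{2\varepsilon}$ and give the two pages rates $1+x$ and $x+R-\xi$. By Lemma 2, the total staleness is at most
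$$\frac\varepsilon{2x}+\mu_2-\varepsilon^2(x+R-\xi)=\mu_2-\varepsilon^2(R-\xi).$$
Hence $R^\star\le\sqrt{2/\varepsilon}+O(1)$, and $R/R^\star\ge1/\sqrt{2\varepsilon}-O(1)$. ∎

### A.4 Proof of Theorem 3

**Existence and uniqueness.** The function $x/Y(S_i(x))$ increases continuously and strictly from $0$ to $\infty$. Let $X_i$ be its inverse, so that $X_i(a)$ is the unique solution of $x=aY(S_i(x))$.

Let $\Lambda$ decrease from $\infty$ to $0$, pausing at each value $\mu_i/\Delta_i$ while $\chi$ runs from $0$ to $1$. The weight vector traces a continuous, coordinatewise nondecreasing path from zero to infinity. Exactly one vector $a$ on this path satisfies $\sum_iX_i(a_i)=R$.

**Part (a).** Let $\hat a$ be the weights of the manipulated outcome. By Lemma 1(a), $\hat s_i\ge S_i(\hat\xi_i)$, where $S_i$ is the honest curve. Thus $\hat\xi_i\ge\hat a_iY(S_i(\hat\xi_i))$, that is, $\hat\xi_i\ge X_i(\hat a_i)$. Summing gives $\sum_iX_i(\hat a_i)\le R$. Since $\hat a$ and $a$ lie on the same monotone path, $\hat a\le a$ coordinatewise.

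If $\hat s_i<s_i$ for some $i$, then $\hat\xi_i=\hat a_iY(\hat s_i)\le a_iY(s_i)=\xi_i$. This implies $\hat s_i\ge S_i(\hat\xi_i)\ge s_i$, a contradiction.

**Part (b).** By the summation argument following (7), it suffices to prove that each page satisfies
$$S(x)+\ell x\ge s+\tfrac34\ell\xi\qquad\text{for all }x\ge0,\tag{12}$$
where $\ell$ is now defined by the multiplier of Balanced.

If $\ell\ge1$, the left side is at least $1$. For $\ell>1$ we have $\xi=0$. For $\ell=1$ we have $\xi\le1/2$, and (5) gives $1-s\ge(1-e^{-2})\xi\ge3\xi/4$. In both cases (12) holds.

Now let $\ell<1$, so that $\ell\xi=y:=Y(s)$. If $s>1/4$, then $\xi>y=1/2$, and (5) gives $s\le(1+e^{-2})/2<3/5$. So in all cases $s<3/5$. Write $x=u\xi$.

*Case $u\ge1$.* Convexity and $S(0)=1$ give $S(u\xi)\ge(1-u(1-s))^+$. The piecewise linear function $(1-u(1-s))^++uy$ is minimized on $[1,\infty)$ at $u=1$ or at $u=1/(1-s)$. At $u=1$ its value is $s+y$. At the other point we need $y/(1-s)\ge s+3y/4$, or equivalently
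$$y(1+3s)\ge4s(1-s).$$
For $y=4s/(1+4s)$ this reduces to $4s^2\ge0$. For $y=1/2$ it reduces to $8s^2-5s+1\ge0$, which holds because the discriminant is negative.

*Case $u\le1$.* Lemma 1(c) gives $S(u\xi)\ge s/(s+u(1-s))$. So (12) follows from
$$4s(1-s)(1-u)\ge y\,(3-4u)\big(s+u(1-s)\big).\tag{13}$$

If $s\le1/4$, substitute $y=4s/(1+4s)$. Then (13) becomes
$$(1-2u)^2+4s(1-u)(u-s)\ge0 .$$
This is clear for $u\ge s$. For $u<s$, the first term is at least $1/4$ and the second is at least $-4s^2\ge-1/4$.

If $1/4\le s\le3/5$, then $y=1/2$, and the left side of (13) minus the right side is concave in $s$. It suffices to check the endpoints, and $s=1/4$ was just covered. At $s=3/5$ the difference equals $(40u^2-18u+3)/50$. This is positive because $18^2<480$. ∎

### A.5 Proof of Theorem 4

All pages in this proof have $\mu=\Delta=1$, and $\varepsilon\to0$.

**Part (a).** Take $R=1/\varepsilon$ and two pages with recall $1-\varepsilon$ and precision one. By Lemma 2,
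$$S(bR)=(1+o(1))\frac{\varepsilon^2}{2b},$$
uniformly for $b$ bounded away from zero.

Let page 1 be the page to which the rule gives the smaller rate, $bR$, so that $b\le1/2$. If $b<1/8$, the total staleness is at least $(4-o(1))\varepsilon^2$. On the other hand, $\mathrm{OPT}(3R/4)\le2S(3R/8)=(8/3+o(1))\varepsilon^2$, so we are done.

Otherwise, replace the signal of page 1 by one with recall $1-\varepsilon^2$ and total rate $\gamma$. By Lemma 2, its staleness at rate $bR$ is at most $\varepsilon^3/b$ if $\gamma=bR$. It is at least $(1-o(1))\varepsilon^2/b$ if $\gamma=(1+\varepsilon)bR$. By continuity, some intermediate $\gamma$ gives exactly $S(bR)$.

On this new instance the rule keeps its rates. Its total staleness is at least
$$(1-o(1))\frac{\varepsilon^2}2\Big(\frac1b+\frac1{1-b}\Big)=\frac{(1-o(1))\,\varepsilon^2}{2b(1-b)}.$$
With bandwidth $cR$ we can give page 1 the rate $\gamma$, at staleness $O(\varepsilon^3)$, and give page 2 the rest. Thus $\mathrm{OPT}(cR)\le(1+o(1))\varepsilon^2/(2(c-b))$. Since $b+b(1-b)\le3/4$, we have $c-b\ge b(1-b)+(c-3/4)$. The claim follows for small $\varepsilon$.

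**Part (b).** Put $\delta=\varepsilon^{1/3}$. Take $m$ pages with recall $1-\varepsilon$. Independently, each page has type A with probability $\delta$ and type B otherwise. Type A has precision one. Type B has signal rate $1/\varepsilon$, so it is a degradation of type A. Let
$$R=m(1-\delta+2\delta^2)/\varepsilon .$$

With probability tending to one as $m\to\infty$, this bandwidth suffices to give each B page the rate $1/\varepsilon$ and each A page the rate $1+\delta/\varepsilon$. By Lemma 2, their stalenesses are then at most $\varepsilon^2$ and $\varepsilon^2/(2\delta)$, respectively. So $\mathbb E\,\mathrm{OPT}(R)\le2m\varepsilon^2$ for large $m$.

Under the rule, let $s_A$ and $\xi_A$ be the expected staleness and rate of a uniformly chosen page, conditioned on its having type A. Define $s_B$ and $\xi_B$ likewise. Truthfulness and the independence of the types give $s_A\le s_B$. Lemma 1 and Jensen's inequality give $s_A\ge S_A(\xi_A)$ and $s_B\ge S_B(\xi_B)$.

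Suppose $s_B\le\varepsilon^2/(10\delta)$. The third bound of Lemma 2, with $p=(1-\varepsilon)\varepsilon$, gives $\xi_B\ge(1-\delta^2)/\varepsilon$. The budget constraint $\delta\xi_A+(1-\delta)\xi_B\le R/m$ then gives $\xi_A\le3\delta/\varepsilon$. By the fourth bound of Lemma 2,
$$s_A\ge(1-o(1))\frac{\varepsilon^2}{6\delta}>s_B,$$
a contradiction.

The rule's expected total staleness is therefore at least $m(1-\delta)\varepsilon^2/(10\delta)$. For some realization of the types, its ratio to $\mathrm{OPT}(R)$ is at least $(1-\delta)/(20\delta)$. ∎
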